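\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bJ}{\mathbf{J}_{\mathrm{mix}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\diag}{\operatorname{diag}}

\title{Linear quadratic mean-field game-teams: a pathwise proof of asymptotic equilibrium above a convexity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Qiu, Wang and Wu designed a mean-field strategy for two large linear quadratic teams that attach weights $\alpha,\beta$ to each other's costs. Their main theorem says that this strategy, when it exists, is an asymptotic open-loop Nash equilibrium with error $O(N^{-1/2}+\epsilon_N)$ per agent, where $\epsilon_N$ is the error in the team proportions. We give a short pathwise proof, with the better error $O(N^{-1}+\epsilon_N^2)$, for all weights above thresholds $\alpha_*,\beta_*\in[-\infty,0)$. A restriction on the weights is missing from the arXiv statement of the theorem and is unavoidable: the conclusion always fails below a threshold and can fail at one.
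\end{abstract}

\section{Introduction}

A large population may be cooperative and competitive at once. In the game-team model of Huang, Qiu, Wang and Wu \cite{HQWW}, $N$ weakly coupled linear quadratic (LQ) agents form two teams. Each team minimizes its own total cost plus a multiple, $\alpha$ or $\beta$, of the total cost of the other. A mean-field strategy is built from a consistency condition (CC), and Theorem 5.1 of \cite{HQWW} bounds what a whole team can gain by leaving it. This paper is about the proof of that theorem. All our references to \cite{HQWW} concern the arXiv text; we have not compared it with the journal version.

Bounds of this kind have been proved along two main lines. The variational line uses person-by-person perturbations, see \cite{HCM,FHH,HQWW}. It approximates the response of all agents to a perturbation of one, estimates the remainders through forward-backward stochastic differential equations (FBSDEs), and needs an a priori bound on profitable deviations. The direct line starts from the $N$-agent problem and compares it with its limit, see \cite{AM15,AM16,WZZ,HY}. For a common objective it gives a loss of $O(1/N)$ per agent \cite{AM16,HY}. For games among teams, Zaman, Koppel, Lauri\`ere and Ba\c{s}ar \cite{ZKLB} obtain the same order in a discrete-time model with nonnegative weights, by comparing the finite and infinite population costs.

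Our starting point is borrowed from the direct line. It is the splitting of states and controls into team averages and deviations used by Arabneydi and Mahajan \cite{AM15,AM16}, and also in \cite{ZKLB}. We then avoid solving any stochastic control problem for the averages. Their cost is a deterministic quadratic form evaluated at a random path, and we bound it on each path by the standard gradient inequality for strongly convex functions. In effect the deviating team is shown the future of the averaged noise, a familiar way of bounding a value function (cf.\ \cite{Rogers}). Little is lost, because this noise has variance $O(1/N)$. The paper contributes the following.
\begin{enumerate}
\item Under the hypotheses of \cite{HQWW}, including the solvability that defines the strategy, we prove the theorem for $\alpha>\alpha_*$ and $\beta>\beta_*$. The thresholds are negative or $-\infty$. The proof uses one completion of squares, one deterministic integration by parts and Gr\"onwall's inequality. It needs no FBSDE estimate, no bound on the deviating controls, no $N$-agent best response and no comparison of finite and limiting costs.
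\item In this range the error improves from $O(N^{-1/2}+\epsilon_N)$ to $O(N^{-1}+\epsilon_N^2)$, even against centralized deviations.
\item The theorem is stated in \cite{HQWW} for all real $\alpha,\beta$, and in that generality it is false. Below its threshold, a team can drive its cost to $-\infty$ for all large $N$. At the threshold this can still happen, but the original rate holds against deviations of bounded energy per agent. That open-loop equilibria require convexity as well as stationarity is well known \cite{SY}.
\end{enumerate}

Section \ref{s:form} sets up the model and Section \ref{s:dec} decomposes the cost. The strategy is described in Section \ref{s:design} and the theorem is proved in Section \ref{s:perf}, followed by a brief conclusion. Appendix A checks that our strategy is the one in \cite{HQWW}, and Appendix B contains the counterexample.

\section{Problem formulation}\label{s:form}

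\subsection{Preliminary}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T)$, with $\|f\|_Q^2=\langle Qf,f\rangle$. These involve no expectation, so the norm of a process is a random variable. We abbreviate the function $t\mapsto\int_0^tf(s)\,ds$ to $\int_0^\cdot f$. Constants $C$ do not depend on $N$, the controls or the sample path. Gr\"onwall's inequality is used in the form
\begin{equation}\label{gron}
Y=f+\int_0^\cdot HY\quad\Longrightarrow\quad\|Y\|\le C\|f\|,
\end{equation}
where $H$ is a bounded matrix function and $C$ depends only on $T$ and $\sup|H|$.

\subsection{Large-scale system}

The agents $1,\dots,N$ are divided into teams $\I_1,\I_2$ of sizes $N_1,N_2$. Let $W_1,\dots,W_N$ be independent scalar Brownian motions and let $x^{(N)}=\frac1N\sum_ix_i$. Agent $i\in\I_k$ has state and cost
\begin{gather}
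dx_i=(A_kx_i+B_ku_i+F_kx^{(N)})\,dt+\sigma_k\,dW_i,\qquad x_i(0)=\xi_i,\label{state}\\
\mathcal J_i=\E\,\ell_k(x_i-\Gamma_kx^{(N)},u_i),\qquad \ell_k(x,u):=\tfrac12\big(\|x\|_{Q_k}^2+\|u\|_{R_k}^2\big).\notag
\end{gather}
Put $\pi^{(N)}=(N_1/N,N_2/N)$. Throughout we assume the hypotheses of \cite{HQWW}, for $k=1,2$:
\begin{description}
\item[(H1)] $A_k,F_k,\Gamma_k\in\R^{n\times n}$, $B_k\in\R^{n\times d}$ and $\sigma_k\in L^\infty(0,T;\R^n)$.
\item[(H2)] $Q_k$ and $R_k$ are symmetric and positive definite.
\item[(H3)] The $\xi_i$, $i\in\I_k$, are i.i.d.\ with a fixed law of mean $\mu_k$.
\item[(H4)] $\pi^{(N)}\to\pi=(\pi_1,\pi_2)$, with $\pi_1,\pi_2>0$.
\end{description}
As is implicit there, the initial states are square integrable and independent of the Brownian motions. Set $\mu=(\mu_1,\mu_2)$ and $\epsilon_N=\max_k|\pi_k^{(N)}-\pi_k|$.

\subsection{Mixed game-team}

A control $u_i$ with $\E\|u_i\|^2<\infty$ is \emph{centralized} if it is progressively measurable for the filtration generated by all the $(\xi_j,W_j)$. It is \emph{decentralized} if it is so for the filtration of $(\xi_i,W_i)$ alone. Team $k$ chooses $\bu_k=(u_i)_{i\in\I_k}$ to minimize $\bJ^{(k)}(\bu_1,\bu_2)$, where $\alpha,\beta\in\R$ and
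\[
\bJ^{(1)}=\sum_{i\in\I_1}\mathcal J_i+\alpha\sum_{i\in\I_2}\mathcal J_i,\qquad
\bJ^{(2)}=\beta\sum_{i\in\I_1}\mathcal J_i+\sum_{i\in\I_2}\mathcal J_i .
\]
As in \cite{HQWW}, the game is open-loop: when one team deviates, the control \emph{processes} of the other stay fixed. We argue for team 1. Exchanging the teams, and $\alpha$ with $\beta$, gives the statements for team 2.

\section{Decomposition analysis}\label{s:dec}

\subsection{Averages and deviations}

Let $X_k$, $U_k$, $Z_k$ be the averages over $i\in\I_k$ of $x_i$, $u_i$ and $w_i:=\xi_i+\int_0^\cdot\sigma_k\,dW_i$, and stack them as $X=(X_1,X_2)$, $U$, $Z$. The $w_i$ of one team are i.i.d.\ with mean $\mu_k$, so
\begin{equation}\label{lln}
\E\|Z-\mu\|^2\le C/N .
\end{equation}
For $i\in\I_k$ put $\hat x_i=x_i-X_k$, $\hat u_i=u_i-U_k$ and $\hat w_i=w_i-Z_k$. The coupling cancels in the equation for the deviations:
\begin{equation}\label{dev}
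\hat x_i=\hat w_i+\int_0^\cdot(A_k\hat x_i+B_k\hat u_i).
\end{equation}
By (H2), the classical Riccati equation
\begin{equation}\label{ric}
\dot\Pi_k+\Pi_kA_k+A_k^T\Pi_k-\Pi_kB_kR_k^{-1}B_k^T\Pi_k+Q_k=0,\qquad\Pi_k(T)=0,
\end{equation}
has a unique solution on $[0,T]$, which is symmetric \cite[Chapter 6]{YZ}. Let $L_k=R_k^{-1}B_k^T\Pi_k$.

To describe the averages, let $\bA=\diag(A_1,A_2)$, $\bB=\diag(B_1,B_2)$, $\bL=\diag(L_1,L_2)$ and, for a probability vector $p=(p_1,p_2)$,
\[
\bA_p=\bA+\begin{pmatrix}p_1F_1&p_2F_1\\p_1F_2&p_2F_2\end{pmatrix},\qquad
\bS_p=I-\begin{pmatrix}p_1\Gamma_1&p_2\Gamma_1\\p_1\Gamma_2&p_2\Gamma_2\end{pmatrix}.
\]
For deterministic $z\in L^2(0,T;\R^{2n})$ and $v=(v_1,v_2)\in L^2(0,T;\R^{2d})$, define
\begin{equation}\label{G}
G_{k,p}(z,v)=p_k\,\ell_k\big((\bS_pY)_k,v_k\big),\qquad\text{where }Y=z+\int_0^\cdot(\bA_pY+\bB v).
\end{equation}

\begin{Lemma}\label{l:split}
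There are numbers $c_k$, independent of the controls, such that for all centralized controls
\[
\sum_{i\in\I_k}\mathcal J_i=c_k+V_k(\bu_k)+N\,\E\,G_{k,\pi^{(N)}}(Z,U),\qquad
V_k(\bu_k):=\frac12\sum_{i\in\I_k}\E\|\hat u_i+L_k\hat x_i\|_{R_k}^2 .
\]
The term $V_k\ge0$ depends on the controls only through $(\hat u_i)_{i\in\I_k}$.
\end{Lemma}

\begin{proof}
The deviations within a team sum to zero, hence
\[
\sum_{i\in\I_k}\ell_k(x_i-\Gamma_kx^{(N)},u_i)=\sum_{i\in\I_k}\ell_k(\hat x_i,\hat u_i)+N_k\,\ell_k(X_k-\Gamma_kx^{(N)},U_k).
\]
Averaging \eqref{state} gives $X=Z+\int_0^\cdot(\bA_{\pi^{(N)}}X+\bB U)$, so the last term equals $NG_{k,\pi^{(N)}}(Z,U)$. It\^o's formula for $\hat x_i^T\Pi_k\hat x_i$, with \eqref{dev} and \eqref{ric}, gives
\[
2\,\E\,\ell_k(\hat x_i,\hat u_i)=\E\|\hat u_i+L_k\hat x_i\|_{R_k}^2+\E\big[\hat w_i(0)^T\Pi_k(0)\hat w_i(0)\big]+(1-N_k^{-1})\langle\Pi_k\sigma_k,\sigma_k\rangle .
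\]
The last two terms involve no control. The final assertion follows from \eqref{dev}.
\end{proof}

\subsection{The averaged cost and its convexity}

Team 1 faces the quadratic form $G_p=G_{1,p}+\alpha G_{2,p}$. Expand it in that team's control:
\begin{equation}\label{expand}
G_p\big(z,v+(h,0)\big)=G_p(z,v)+\langle D_p(z,v),h\rangle+q_p(h),\qquad q_p(h):=G_p\big(0,(h,0)\big),
\end{equation}
where $D_p$ is linear. By \eqref{gron}, the map $(z,v)\mapsto Y=Y^p$ in \eqref{G} is bounded uniformly in $p$. It is Lipschitz in $p$ in operator norm, by \eqref{gron} applied to
\[
Y^p-Y^{p'}=\int_0^\cdot(\bA_p-\bA_{p'})Y^{p'}+\int_0^\cdot\bA_p(Y^p-Y^{p'}).
\]
The other coefficients in \eqref{G} are polynomials in $p$. Therefore, with operator norms for $D_p$,
\begin{equation}\label{lip}
\|D_p\|\le C,\qquad\|D_p-D_\pi\|\le C|p-\pi|,\qquad|q_p(h)-q_\pi(h)|\le C|p-\pi|\,\|h\|^2 .
\end{equation}

Write $q_\pi=a+\alpha b$, where $a(h)=G_{1,\pi}(0,(h,0))$ and $b(h)=G_{2,\pi}(0,(h,0))$, and define the \emph{threshold}
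\[
\alpha_*=\inf\{s\in\R:\ a(h)+s\,b(h)\ge0\text{ for all }h\in L^2(0,T;\R^d)\}.
\]
Define $\beta_*$ in the same way for team 2. Since $a(h)\ge\frac{\pi_1}2\|h\|_{R_1}^2$ and $0\le b(h)\le C\|h\|^2$, we have $\alpha_*\in[-\infty,0)$. Moreover,
\begin{equation}\label{coer}
\alpha>\alpha_*\quad\Longrightarrow\quad q_p(h)\ge\delta\|h\|^2\ \text{ for some $\delta>0$, all $h$ and all $p$ near $\pi$.}
\end{equation}
Indeed, $q_\pi\ge a$ if $\alpha\ge0$. If $\alpha<0$, pick $s\in(\alpha_*,\alpha)$; then $q_\pi=(1-\frac\alpha s)a+\frac\alpha s(a+sb)\ge(1-\frac\alpha s)a$. In both cases \eqref{lip} extends the bound to nearby $p$.

\section{Distributed design}\label{s:design}

\subsection{Consistency condition}

Put $\gamma^1=(1,\alpha)$, $\gamma^2=(\beta,1)$ and $\bQ^k=\bS_\pi^T\diag(\gamma_1^k\pi_1Q_1,\gamma_2^k\pi_2Q_2)\bS_\pi$. The mean states $\m=(\m_1,\m_2)$, mean controls $\bar v=(\bar v_1,\bar v_2)$ and costates $\lambda^k=(\lambda^k_1,\lambda^k_2)$ are required to satisfy
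\begin{equation}\label{cc}\tag{CC}
\left\{\begin{aligned}
&\dot\m=\bA_\pi\m+\bB\bar v,&&\m(0)=\mu,\\
&\dot\lambda^k=-\bA_\pi^T\lambda^k-\bQ^k\m,&&\lambda^k(T)=0,\\
&\pi_kR_k\bar v_k+B_k^T\lambda_k^k=0,&&k=1,2.
\end{aligned}\right.
\end{equation}
We fix a solution. For the feedback strategy below we also need $\bar v=\Theta\m$, with a continuous matrix function $\Theta$. Neither requirement adds to the hypotheses of \cite{HQWW}. The strategy there is defined only when a pair of Riccati equations is solvable, and that solvability implies both (Appendix A).

\begin{Lemma}\label{l:stat}
$D_\pi(\mu,\bar v)=0$.
\end{Lemma}

\begin{proof}
Given $h$, let $\dot Y=\bA_\pi Y+\bB(h,0)$ with $Y(0)=0$. Integrating the derivative of $Y^T\lambda^1$ over $[0,T]$ gives $\langle\bQ^1\m,Y\rangle=\langle B_1^T\lambda_1^1,h\rangle$. Hence
\[
\langle D_\pi(\mu,\bar v),h\rangle=\langle\bQ^1\m,Y\rangle+\pi_1\langle R_1\bar v_1,h\rangle=\langle B_1^T\lambda^1_1+\pi_1R_1\bar v_1,h\rangle=0.\qedhere
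\]
\end{proof}

\subsection{Mean-field strategies}

Let $\dot M=(\bA_{\pi^{(N)}}+\bB\Theta)M$ with $M(0)=\mu$. The strategy in the theorem of \cite{HQWW} is
\begin{equation}\label{tilde}
\tilde u_i=(\Theta M)_k-L_k(\tilde x_i-M_k),\qquad i\in\I_k,
\end{equation}
where $\tilde x$ solves \eqref{state} when every agent uses \eqref{tilde}. Here $M_k=\E\tilde x_i$, because the two sides solve the same linear system of ordinary differential equations.

The process $\tilde u_i$ feels the noise of other agents through $\tilde x^{(N)}$. We therefore also treat the auxiliary controls of \cite{HQWW}, which are decentralized. With $\bar\m=\pi_1\m_1+\pi_2\m_2$, they are
\begin{equation}\label{check}
\check u_i=\bar v_k-L_k(\check x_i-\m_k),\qquad d\check x_i=(A_k\check x_i+B_k\check u_i+F_k\bar\m)\,dt+\sigma_k\,dW_i,\quad\check x_i(0)=\xi_i .
\end{equation}

\begin{Lemma}\label{l:strat}
Let $\bu_k^*$ be $\tilde\bu_k$ or $\check\bu_k$, with team average $U_k^*$. Then $V_k(\bu_k^*)=0$, and almost surely
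\[
\|U_k^*-\bar v_k\|\le C\big(\|Z-\mu\|+\epsilon_N\big).
\]
\end{Lemma}

\begin{proof}
Both $\tilde x_i-\tilde X_k$ and $\check x_i-\check X_k$ solve \eqref{dev} for their respective controls. Subtracting team averages in \eqref{tilde} or \eqref{check} thus gives $\hat u_i=-L_k\hat x_i$, so $V_k=0$. With $p=\pi^{(N)}$, the averages satisfy
\[
\tilde U-\bar v=\Theta(M-\m)-\bL(\tilde X-M),\qquad\check U-\bar v=-\bL(\check X-\m),
\]
where
\begin{align*}
M-\m&=\int_0^\cdot(\bA_p-\bA_\pi)\m+\int_0^\cdot(\bA_p+\bB\Theta)(M-\m),\\
\tilde X-M&=Z-\mu+\int_0^\cdot(\bA_p-\bB\bL)(\tilde X-M),\\
\check X-\m&=Z-\mu+\int_0^\cdot(\bA-\bB\bL)(\check X-\m).
\end{align*}
Apply \eqref{gron} to each line.
\end{proof}

\section{Performance analysis}\label{s:perf}

\begin{Theorem}\label{main}
Assume (H1)--(H4) and that \eqref{cc} has a solution. For each $k$, let $\bu_k^*$ be $\check\bu_k$ or, if $\bar v=\Theta\m$ as above, $\tilde\bu_k$. The following hold for all large $N$, with the infimum taken over either the centralized or the decentralized controls.
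\begin{enumerate}
\item[(i)] If $\alpha>\alpha_*$, in particular if $\alpha\ge0$, then
\[
\frac1{N_1}\Big|\bJ^{(1)}(\bu_1^*,\bu_2^*)-\inf_{\bu_1}\bJ^{(1)}(\bu_1,\bu_2^*)\Big|\le C\big(N^{-1}+\epsilon_N^2\big).
\]
\item[(ii)] If $\alpha<\alpha_*$, then $\inf_{\bu_1}\bJ^{(1)}(\bu_1,\bu_2^*)=-\infty$.
\item[(iii)] If $\alpha=\alpha_*$, then for each $K>0$ there is $C_K$ such that every centralized $\bu_1$ with $\sum_{i\in\I_1}\E\|u_i\|^2\le KN$ satisfies
\[
\frac1{N_1}\Big(\bJ^{(1)}(\bu_1^*,\bu_2^*)-\bJ^{(1)}(\bu_1,\bu_2^*)\Big)\le C_K\big(N^{-1/2}+\epsilon_N\big).
\]
\end{enumerate}
The same holds for team 2, with $\beta$ and $\beta_*$. In particular, $(\bu_1^*,\bu_2^*)$ is an asymptotic open-loop Nash equilibrium between the teams when $\alpha>\alpha_*$ and $\beta>\beta_*$.
\end{Theorem}

\begin{proof}
Put $p=\pi^{(N)}$ and $g=D_p(Z,U^*)$. By Lemma \ref{l:stat},
\[
g=D_p(Z-\mu,U^*-\bar v)+(D_p-D_\pi)(\mu,\bar v).
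\]
So \eqref{lip}, Lemma \ref{l:strat} and \eqref{lln} give
\begin{equation}\label{grad}
\E\|g\|^2\le C(N^{-1}+\epsilon_N^2).
\end{equation}
Take any centralized $\bu_1$ and let $h=U_1-U_1^*$. Apply Lemma \ref{l:split} to $(\bu_1^*,\bu_2^*)$ and to $(\bu_1,\bu_2^*)$. The terms $c_1$, $c_2$ and $V_2(\bu_2^*)$ are common to both, and $V_1(\bu_1^*)=0\le V_1(\bu_1)$. Using \eqref{expand} on each sample path, we obtain
\begin{equation}\label{key}
\bJ^{(1)}(\bu_1^*,\bu_2^*)-\bJ^{(1)}(\bu_1,\bu_2^*)\le N\,\E\big[-\langle g,h\rangle-q_p(h)\big].
\end{equation}

(i) By \eqref{coer}, the bracket is at most $\|g\|\|h\|-\delta\|h\|^2\le\|g\|^2/(4\delta)$. By \eqref{grad}, the right side of \eqref{key} is then at most $r_N:=CN(N^{-1}+\epsilon_N^2)$. As $N/N_1$ is bounded, this proves (i) for the centralized infimum $J^c$. Applied to $(\check\bu_1,\bu_2^*)$, the same bound shows that the decentralized infimum $J^d$ satisfies
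\[
J^c\le J^d\le\bJ^{(1)}(\check\bu_1,\bu_2^*)\le J^c+r_N .
\]
So (i) holds for $J^d$ too.

(ii) Some deterministic $h_0$ has $q_\pi(h_0)<0$, and then $q_p(h_0)<0$ for large $N$ by \eqref{lip}. Give every agent of team 1 the control $sh_0$, $s\in\R$, so that $\hat u_i=0$. By Lemma \ref{l:split} and \eqref{expand}, the cost is a quadratic polynomial in $s$ with leading coefficient $Nq_p(h_0)<0$.

(iii) Here $q_\pi\ge0$, so by \eqref{lip} the bracket in \eqref{key} is at most $\|g\|\|h\|+C\epsilon_N\|h\|^2$. Jensen's inequality, Lemma \ref{l:strat} and \eqref{lln} give $\E\|h\|^2\le C(K+1)$. Conclude by the Cauchy--Schwarz inequality and \eqref{grad}.
\end{proof}

\begin{Remark}
For $\bu^*=\tilde\bu$, part (i) implies the bound $O(N_1^{-1/2}+\epsilon_N)$ of \cite[Theorem 5.1]{HQWW}. Appendix B shows that case (ii) occurs under all the hypotheses of that theorem, and that the energy bound in (iii) cannot be dropped. The argument in \cite{HQWW} infers convexity of $\bJ^{(1)}$ from (H2), and in its Appendix D bounds the control energy by $\bJ^{(1)}$. Both steps can fail when $\alpha<0$.
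\end{Remark}

\section{Conclusion}

The mean-field strategy is exactly optimal for the deviations within a team. For the team averages, it leaves a gradient of size $N^{-1/2}+\epsilon_N$. Above the convexity threshold, the gain per agent from any deviation is at most a constant times the square of that size. Below the threshold, the team's cost is unbounded below for large $N$.

\section*{Appendix A: Identification of the strategies}

This appendix only translates notation; the proof of Theorem \ref{main} does not use it. We follow the componentwise equations in Lemma 3.2 and Section 4.1 of \cite{HQWW}, reading $\beta$ for the misprinted $\alpha$ in $S_2$. Some printed entries of the block matrices $\tilde{\mathbf F},\tilde{\mathbf H}$ there disagree with the equations from which they are assembled, and we take the equations as the definition.

\medskip\noindent\emph{The CC system.}
Let $\mathsf x_k$ be the auxiliary state of a representative of team $k$. It obeys the state equation in \eqref{check} with control $-R_k^{-1}B_k^Ty_k$, and $\m_k=\E\mathsf x_k$. The ten backward equations of \cite{HQWW} have zero terminal values and read, for $k,l=1,2$,
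\begin{align*}
d\phi_l^k&=-(A_l^T\phi_l^k+\gamma_l^kQ_l\mathsf x_l)\,dt+d(\text{martingale}),\\
d\psi_l^k&=-(A_l^T\psi_l^k+\theta_l^k+f^k)\,dt,\\
dy_k&=-(A_k^Ty_k+Q_k\mathsf x_k+\theta_k^k+f^k)\,dt+d(\text{martingale}),
\end{align*}
where
\[
\theta_l^k=-\gamma_l^kQ_l\Gamma_l\bar\m-\sum_{r=1}^2\gamma_r^k\pi_r\Gamma_r^TQ_r(\bS_\pi\m)_r,\qquad
f^k=\sum_{r=1}^2\pi_rF_r^T(\E\phi_r^k+\psi_r^k).
\]
In that paper $\phi^1_l,\psi^1_l$ are called $p_k^{(l)*},p^{(l)*}$, and $\theta^1_1,\theta^1_2$ are called $\bar\Theta_3,\bar\Theta_4$. Our superscript 2 corresponds to its hatted symbols.

Set $\lambda_l^k=\pi_l(\E\phi_l^k+\psi_l^k)$. From the definitions,
\[
(\bA_\pi^T\lambda^k)_l=A_l^T\lambda_l^k+\pi_lf^k,\qquad(\bQ^k\m)_l=\pi_l(\gamma_l^kQ_l\m_l+\theta_l^k).
\]
Adding the means of the first two backward equations therefore gives the costate equation in \eqref{cc}. Since $\gamma_k^k=1$, the functions $\E y_k$ and $\lambda_k^k/\pi_k$ solve the same linear equation and coincide. Thus \eqref{cc} holds with $\bar v_k=-R_k^{-1}B_k^T\E y_k$.

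Next, by \eqref{ric}, the process $\rho=y_k-\E y_k-\Pi_k(\mathsf x_k-\m_k)$ satisfies
\[
d\rho=-(A_k-B_kL_k)^T\rho\,dt+d(\text{martingale}),\qquad\rho(T)=0.
\]
Hence $\rho=0$, and the auxiliary control is \eqref{check}.

\medskip\noindent\emph{The feedback law.}
Stack the ten backward unknowns into $\mathbf y$. Write the drifts of $\mathsf x=(\mathsf x_1,\mathsf x_2)$ and $\mathbf y$ as
\[
\bA\mathsf x+(\bA_\pi-\bA)\E\mathsf x-\Sigma\mathbf y,\qquad
\bar\bA\mathsf x+\bar\bB\mathbf y+\tilde{\mathbf F}\E\mathsf x+\tilde{\mathbf H}\E\mathbf y,
\]
where $\Sigma\mathbf y=(B_kR_k^{-1}B_k^Ty_k)_{k=1,2}$. Proposition 4.2 of \cite{HQWW} assumes that two Riccati equations have solutions $\bP,\mathbf K$. In terms of $\bP$ and $\Lambda=\bP-\mathbf K$, they are
\begin{equation}\label{PK}
\begin{aligned}
\dot\bP+\bP\bA_\pi-(\bar\bB+\tilde{\mathbf H})\bP-\bP\Sigma\bP&=\bar\bA+\tilde{\mathbf F},&\bP(T)&=0,\\
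\dot\Lambda+\Lambda\bA-\bar\bB\Lambda-\Lambda\Sigma\Lambda&=\bar\bA,&\Lambda(T)&=0.
\end{aligned}
\end{equation}
Given $\Sigma\Lambda$, the $\psi$-rows of $\Lambda$ solve a homogeneous linear system, so they vanish. The $y$-rows then solve the block diagonal version of \eqref{ric}, so they equal $\diag(\Pi_1,\Pi_2)$. By \eqref{PK}, the substitution $\mathbf y=\bP\E\mathsf x+\Lambda(\mathsf x-\E\mathsf x)$ solves the stacked system, and hence yields a solution of \eqref{cc}.

The gains $\Theta_1,\Theta_2$ of \cite{HQWW} are $-\diag(R_1^{-1}B_1^T,R_2^{-1}B_2^T)$ times the $y$-rows of $\bP$ and of $\mathbf K$. Therefore $\bar v=\Theta_1\m$ and $\Theta_1-\Theta_2=-\bL$. The feedback law given there, $\Theta_1\tilde{\mathbf x}+\Theta_2(\E\tilde{\mathbf x}-\tilde{\mathbf x})$, equals $\Theta_1\E\tilde{\mathbf x}-\bL(\tilde{\mathbf x}-\E\tilde{\mathbf x})$. This is \eqref{tilde} with $\Theta=\Theta_1$.

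\section*{Appendix B: A zero-sum counterexample}

Take $n=d=1$, any $\sigma_k$ and initial laws allowed in Section \ref{s:form}, and
\[
A_k=F_k=0,\quad B_k=Q_k=R_k=1,\quad\Gamma_1=4,\quad\Gamma_2=-4,\quad\pi=(\tfrac12,\tfrac12),\quad\alpha=\beta=-1 .
\]

\noindent\emph{The strategy exists for every $T$.}
The only eigenvalue of $\bS:=\bS_\pi=\left(\begin{smallmatrix}-1&-2\\2&3\end{smallmatrix}\right)$ is $1$, so $\cosh(t\bS)$ is invertible for all real $t$. The equations for $y=(y_1,y_2)$ give $\frac d{dt}\E y=-\bS^2\m$. The $y$-rows of \eqref{PK} are thus
\[
\dot\bP_y-\bP_y^2+\bS^2=0,\qquad\dot\Lambda_y-\Lambda_y^2+I=0,
\]
with solutions $\bP_y(t)=\bS\tanh((T-t)\bS)$ and $\Lambda_y(t)=\tanh(T-t)I$. Given these, the remaining rows solve linear equations. So \eqref{PK} is solvable on $[0,T]$. For these data, the misprints mentioned in Appendix A do not affect the $y$-rows.

\medskip\noindent\emph{The conclusion fails.}
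With $Y=\int_0^\cdot h$, definition \eqref{G} gives $a(h)=\frac14(\|h\|^2+\|Y\|^2)$, $b(h)=\|Y\|^2$ and
\[
q_p(h)=\frac{p_1}2\Big(\|h\|^2-3\|Y\|^2+4(1-2p_1)(1-4p_1)\|Y\|^2\Big).
\]
Let $\omega$ be the least positive number with $\cos\omega T=0$. Wirtinger's inequality states that $\|h\|^2\ge\omega^2\|Y\|^2$, with equality for $h_0(t)=\cos\omega t$. Hence $\alpha_*=-(1+\omega^2)/4$.

For $T=1$ we have $\omega^2<3$, so $\alpha<\alpha_*$. By Theorem \ref{main}(ii), the infimum for team 1 is $-\infty$ for all large $N$.

Now choose $T$ so that $\omega^2=3$, which gives $\alpha=\alpha_*$. Let $N_1/N\to\frac12$ with $\frac14<N_1/N<\frac12$. Then $q_{\pi^{(N)}}(h_0)<0$, and the argument for (ii) again gives the infimum $-\infty$.

\begin{thebibliography}{99}

\bibitem{AM15} J. Arabneydi and A. Mahajan (2015). Team-optimal solution of finite number of mean-field coupled LQG subsystems. Proceedings of the 54th IEEE Conference on Decision and Control.

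\bibitem{AM16} J. Arabneydi and A. Mahajan (2016). Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions. arXiv:1609.00056.

\bibitem{FHH} X. Feng, Y. Hu and J. Huang (2023). A unified approach to linear-quadratic-Gaussian mean-field team: homogeneity, heterogeneity and quasi-exchangeability. Annals of Applied Probability, 33(4), 2786--2823.

\bibitem{HQWW} J. Huang, Z. Qiu, S. Wang and Z. Wu (2022). Linear quadratic mean-field game-team analysis: a mixed coalition approach. arXiv:2212.12155. Journal version: Automatica, 159 (2024), 111358.

\bibitem{HCM} M. Huang, P. E. Caines and R. P. Malham\'e (2012). Social optima in mean field LQG control: centralized and decentralized strategies. IEEE Transactions on Automatic Control, 57, 1736--1751.

\bibitem{HY} M. Huang and X. Yang (2021). Linear quadratic mean field social optimization: asymptotic solvability and decentralized control. arXiv:2012.15468.

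\bibitem{Rogers} L. C. G. Rogers (2007). Pathwise stochastic optimal control. SIAM Journal on Control and Optimization, 46, 1116--1132.

\bibitem{SY} J. Sun and J. Yong (2014). Linear quadratic stochastic differential games: open-loop and closed-loop saddle points. SIAM Journal on Control and Optimization, 52, 4082--4121.

\bibitem{WZZ} B.-C. Wang, H. Zhang and J.-F. Zhang (2020). Mean field linear quadratic control: uniform stabilization and social optimality. arXiv:2002.12363.

\bibitem{YZ} J. Yong and X. Y. Zhou (1999). Stochastic Controls: Hamiltonian Systems and HJB Equations. Springer, New York.

\bibitem{ZKLB} M. A. uz Zaman, A. Koppel, M. Lauri\`ere and T. Ba\c{s}ar (2024). Independent RL for cooperative-competitive agents: a mean-field perspective. arXiv:2403.11345.

\end{thebibliography}
\end{document}
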